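# Minimax Off-Policy Value and Gradient Estimation for Deterministic Policies with Inaccurate Nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the value and gradient of a deterministic policy from logged trajectories of a Markov decision process with continuous actions. Kallus and Uehara (2020) obtained mean-squared errors of order $n^{-4/5}$ and $n^{-4/7}$, provided marginal density ratios and $q$-functions are estimated quickly enough. We remove this proviso and determine the minimax rates as functions of the nuisance errors, for every fixed horizon $H$ and with no structure on the state space. With a known behavior policy, the gradient rate $n^{-4/7}$ requires no nuisance estimate at all. For the value, arbitrarily poor nuisances cost only a factor $(\log n)^{6(H-1)/5}$, and this exponent is exact. In general, the product of the density-ratio and $q$-function errors enters the minimax risk only through its logarithm.

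## 1 Introduction

Dosing and control rules must often be assessed from data collected under a different rule. If the new rule is deterministic and actions are continuous, the logged actions almost never agree with it, and importance weights are undefined.

Kallus and Uehara (2020), henceforth KU, addressed this by smoothing the policy with a kernel. Multiplying one kernel per time step gives a mean-squared error (MSE) of order $n^{-4/(H+4)}$. Their main results (Theorems 4 and 5) instead use marginal state-density ratios, and reach $n^{-4/5}$ for off-policy evaluation (OPE) and $n^{-4/7}$ for the gradient. These results require products of nuisance errors to be $o(n^{-2/5})$ and $o(n^{-2/7})$, respectively. The nuisances are functions of the state, so on a rich state space these conditions can fail even when the behavior policy is known.

We show that the horizon can be removed from the exponent of $n$ without such conditions. Suppose rewards and transitions have $\beta$ derivatives in the action. Let $\epsilon_\pi,\epsilon_w,\epsilon_q$ bound the errors in the behavior policy, the density ratios and the $q$-functions, and put $\eta_n=n^{-\beta/(2\beta+1)}$. Our main result (Theorem 2) is that, for $\epsilon_q\ge\eta_n$, the minimax MSE for the value is of exact order
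$$
\eta_n^2\,\Lambda^{(H-1)\frac{2\beta+2}{2\beta+1}}+(\epsilon_\pi\epsilon_q)^2,
\qquad \Lambda=1+\max\Big\{0,\log\frac{\epsilon_w\epsilon_q}{\eta_n}\Big\}.
\tag{1}
$$
The usual doubly robust (DR) remainder $(\epsilon_w\epsilon_q)^2$ is thus replaced by a logarithmic factor. For the gradient, $\epsilon_w$ does not affect the rate at all (Theorem 3). Table 1 compares the results.

**Table 1.** Rates with a known behavior policy. New estimators are in bold, and their rates have matching lower bounds. Always $\Lambda\le 1+\log n$.

| Target | Estimator | MSE | Condition on ratio and $q$ estimates |
|---|---|---|---|
| Value, $\beta=2$ | CDRK (KU) | $n^{-4/(H+4)}$ | marginal ratios not used |
| | MDRK (KU) | $n^{-4/5}$ | error product $o(n^{-2/5})$ |
| | **SGDR** | $n^{-4/5}\Lambda^{6(H-1)/5}$ | none |
| Gradient, $\beta=3$ | CPGK (KU) | $n^{-4/(H+6)}$ | marginal ratios not used |
| | MPGK (KU) | $n^{-4/7}$ | error products $o(n^{-2/7})$, including gradients |
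| | **SGPG** | $n^{-4/7}$ | none |

## 2 Preliminaries

**Problem set up.** The Markov decision process (MDP) has horizon $H$, standard Borel state spaces, actions in $[0,1]$ and rewards in $[0,1]$. Let $\bar r_t(s,a)$ be the mean reward and $P_tg(s,a)=\mathbb E[g(S_{t+1})\mid S_t=s,A_t=a]$. We observe $n\ge2$ independent trajectories $(S_t,A_t,R_t)_{t\le H}$ under a behavior policy with densities $\pi^b_t(a\mid s)$. We write $\mathbb E$ for expectation under that policy and $\mathbb P_n$ for the sample average.

The evaluation policy plays $\tau_t(s)$. Its value is $J$, its $q$-functions are $q_t$, and $v_t(s)=q_t(s,\tau_t(s))$. Functions with index $H+1$ are zero. Let $\mu_t$ be the law of the state at time $t$ under $\tau$, and let $w_t$ be its density with respect to the law of $S_t$.

For gradients, $\tau=\tau_\theta$ is differentiable in a scalar $\theta$, with derivative $\dot\tau_t(s)$. We set $Z=\partial_\theta J$ and $d_t=\partial_\theta q_t$. A vector parameter is treated one coordinate at a time.

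Superscripts $f^{(k)}$ denote derivatives in the action. We let $\|f\|_{m,\infty}=\max_{k\le m}\|f^{(k)}\|_\infty$, where $f^{(m-1)}$ is required to be Lipschitz and $f^{(m)}$ is defined almost everywhere. For an integer $\beta\ge2$ and constants $G\ge1$, $C\ge2$, we assume
$$
\|\bar r_t\|_{\beta,\infty}\le G,\qquad \|P_tg\|_{\beta,\infty}\le G\|g\|_\infty\ \text{ for all bounded measurable } g,\qquad \pi^b_t\ge 1/C,
\tag{A}
$$
and, for gradients, $|\dot\tau_t|\le C$. By Fubini's theorem, the standing assumptions of KU's Section 4 imply (A) with $\beta=3$. We do not assume that $w_t$ is bounded.

The nuisance estimates are fixed functions, for instance fitted on a separate sample. They satisfy
$$
\hat\pi_t\ge1/C,\qquad \hat w_1\equiv1,\qquad |\hat w_t|\le C,\qquad \|\hat q_t\|_{\beta,\infty}\le C,\qquad\|\hat d_t\|_{\beta,\infty}\le C.
\tag{B}
$$
Condition (B) asks for no accuracy; see Appendix A. With $\rho_t=\pi^b_t/\hat\pi_t$, the errors are
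$$
\begin{gathered}
e_\pi=\max_t\|\rho_t-1\|_\infty,\qquad e_w=\max_t\mathbb E|\hat w_t(S_t)-w_t(S_t)|,\qquad e_q=\max_t\|\hat q_t-q_t\|_\infty,\\
e'_\pi=\max_t\|\rho_t-1\|_{1,\infty},\qquad e'_q=\max_t\big(\|\hat q_t-q_t\|_{1,\infty}+\|\hat d_t-d_t\|_\infty\big).
\end{gathered}
$$
Logarithms are to base 2. Constants in $\lesssim$ and $\asymp$ depend only on $H,\beta,G,C$.

**Integral kernels.** Split $[0,1]$ into $2^l$ dyadic cells, half-open except the last. Let $\mathsf p_0,\dots,\mathsf p_{\beta-1}$ be the orthonormal Legendre polynomials on $[0,1]$. If $x$ lies in the cell $I$ with left endpoint $y2^{-l}$, set
$$
K_l(a,x)=2^l\,\mathbf 1\{a\in I\}\sum_{k<\beta}\mathsf p_k(2^la-y)\,\mathsf p_k(2^lx-y).
$$
This is the projection kernel onto piecewise polynomials of degree below $\beta$ (Alpert, 1993). Its increments from a starting level $i$ are
$$
\Delta^i_i=K_i,\qquad \Delta^i_l=K_l-K_{l-1}\quad(l>i).
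$$
Let $\partial$ denote differentiation in $x$ within the cell. Our one-step weights are
$$
X^i_{t,l}=\frac{\Delta^i_l(A_t,\tau_t(S_t))}{\hat\pi_t(A_t\mid S_t)},\qquad
\dot X_{t,l}=\dot\tau_t(S_t)\,\frac{\partial\Delta^0_l(A_t,\tau_t(S_t))}{\hat\pi_t(A_t\mid S_t)}.
$$

**Background on Offline Evaluation and Sparse Grids.** For $H=1$, kernel estimators for continuous actions were studied by Kennedy et al. (2017) and Kallus and Zhou (2018). Bonvini and Kennedy (2022) improve on the DR remainder in that case using smoothness in the covariates. For MDPs, Lee et al. (2024) learn the kernel metric within fitted $q$-evaluation. Haußmann et al. (2026) obtain the exponent $\beta/(2\beta+1)$, for $\beta\le2$ and scalar actions, for the policy loss of fitted $q$-iteration, together with a lower bound. That rate requires a Bellman-complete class of small metric entropy. We know of no earlier bound that has a horizon-free exponent and allows both the density ratios and the $q$-functions to be unlearnable.

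Several of our tools are borrowed.

- Truncating a product of increments by total level is the sparse-grid construction of Smolyak (1963). See Haji-Ali et al. (2016) for Monte Carlo, Nobile et al. (2018) for multilinear maps, and Neumann (2000) for estimation under mixed smoothness. Sums of product bumps of equal total level are standard hard examples in that area.
- Minimax risk given black-box nuisance estimates is the framework of Balakrishnan et al. (2023). Our lower bound $(\epsilon_\pi\epsilon_q)^2$ adapts a perturbation of the kind used by Robins et al. (2009) and Jin and Syrgkanis (2024).
- Hiding a latent state by random relabeling follows Foster et al. (2022) and Jia et al. (2024).

Three things are new here. We show that (A) supplies mixed smoothness across time. We apply a shifted sparse grid to the DR remainder. We also construct an MDP, with bounded density ratios, in which every logarithm in (1) is necessary.

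## 3 Two-Step Setting, $H=2$

The mechanism is already visible with two steps. Take $\beta=2$, $\hat\pi=\pi^b$ and $R_1=0$. Using the kernel $K_L$ at both steps gives the estimator
$$
\mathbb P_n\sum_{l_1,l_2\le L}X^0_{1,l_1}X^0_{2,l_2}R_2 .
$$
Its bias is $O(2^{-2L})$ and its variance is $O(2^{2L}/n)$, which gives KU's cumulative rate $n^{-2/3}$.

Most of these terms are unnecessary. The function $g(s)=\mathbb E[X^0_{2,l_2}R_2\mid S_2=s]$ has size $O(2^{-2l_2})$. However irregular $g$ is in the state, (A) says that $P_1g$ has two action derivatives of that same size. So the $(l_1,l_2)$ term has mean $O(2^{-2(l_1+l_2)})$.

If we keep only the terms with $l_1+l_2\le L$, the bias is $O(L2^{-2L})$ and the variance falls to $O(L2^L/n)$. The resulting MSE is $O(n^{-4/5}(\log n)^{6/5})$, and no nuisance has been estimated. This is the case $\hat q=0$, $\hat w_2=0$, $i=j=0$ of Theorem 1 below.

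## 4 Offline RL with Inaccurate Nuisances

### 4.1 Off-Policy Value Estimation

Let $\hat v_t(s)=\hat q_t(s,\tau_t(s))$ and $Y_t=R_t+\hat v_{t+1}(S_{t+1})-\hat q_t(S_t,A_t)$. Fix integers $i,j,L\ge0$. For $u<t$, let $I_{u,t}$ be the set of nonnegative integer vectors $\ell=(l_u,\dots,l_t)$ with
$$
l_u\ge i,\qquad l_t\ge j,\qquad |\ell|:=l_u+\dots+l_t\le L.
$$
The Sparse-Grid DR (SGDR) estimator is
$$
\hat J=\mathbb P_n\Big[\hat v_1(S_1)+\sum_{t}\hat w_t(S_t)X^L_{t,L}Y_t+\sum_{u<t}W_{u,t}Y_t\Big],
$$
where
$$
W_{u,t}=\sum_{\ell\in I_{u,t}}\Big(\hat w_u(S_u)X^i_{u,l_u}-\mathbf 1\{l_u=i\}\hat w_{u+1}(S_{u+1})\Big)\Big(\prod_{u<k<t}X^0_{k,l_k}\Big)X^j_{t,l_t}.
$$
The first two terms form a marginal DR estimator of KU's type. The third estimates its second-order remainder. The starting levels $i$ and $j$ merge the scales that $\hat w$ and $\hat q$ already resolve.

**Theorem 1.** *Suppose (A), (B) and $e_\pi\le1$. For any $i,j,L\ge 0$, with $M=1+\max\{0,L-i-j\}$,*
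$$
|\mathbb E\hat J-J|\lesssim 2^{-\beta L}M^{H-1}(1+2^{\beta i}e_w)(1+2^{\beta j}e_q)+M^{H-1}e_\pi e_q,\qquad
\operatorname{var}\hat J\lesssim\frac{2^LM^{H-1}}n .
$$
*If $e'_\pi\le1$, the term $M^{H-1}e_\pi e_q$ may be replaced by $e'_\pi e_q$.*

To state optimality, call a choice of state spaces, evaluation policy and nuisance estimates satisfying (B) a *design*. An *instance* is an MDP and a behavior policy satisfying (A). Define
$$
\mathcal R^J_n=\sup_{\text{design}}\ \inf_{\tilde J}\ \sup\big\{\mathbb E(\tilde J-J)^2:\ \text{instances with } e'_\pi\le\epsilon_\pi,\ e_w\le\epsilon_w,\ e_q\le\epsilon_q\big\}.
$$
The infimum is over all estimators, which may depend on the design and the error bounds. A known behavior policy corresponds to $\epsilon_\pi=0$.

**Theorem 2.** *For all $n\ge 2$, $\epsilon_\pi\in[0,1]$, $\epsilon_w\in(0,1]$ and $\epsilon_q\in[\eta_n,1]$,*
$$
\mathcal R^J_n\asymp \eta_n^2\,\Lambda^{(H-1)\frac{2\beta+2}{2\beta+1}}+(\epsilon_\pi\epsilon_q)^2 .
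$$
*SGDR attains the upper bound, also for $0<\epsilon_q<\eta_n$, with*
$$
i=\Big\lfloor\frac{\log(1/\epsilon_w)}\beta\Big\rfloor,\qquad j=\Big\lfloor\frac{\log(1/\epsilon_q)}\beta\Big\rfloor,\qquad L=\Big\lfloor\frac{\log(n\Lambda^{H-1})}{2\beta+1}\Big\rfloor .
$$
*The lower bound holds even among instances with $w_t\le2$.*

**Remark 1 (Relation with KU).** Let $H\ge2$. By Theorem 2, the risk is $O(\eta_n^2)$ if and only if $(\epsilon_w+\epsilon_\pi)\epsilon_q=O(\eta_n)$. For $\beta=2$, this is KU's product condition with $O$ in place of $o$. When $\epsilon_w\epsilon_q=o(\eta_n)$, the sets $I_{u,t}$ are eventually empty and SGDR is a marginal DR estimator.

Outside that regime the gain can be polynomial. Take $\beta=2$, $\epsilon_\pi=0$ and $\epsilon_w=\epsilon_q=n^{-1/10}$. The product remainder then guarantees only $n^{-2/5}$, while SGDR attains $n^{-4/5}(\log n)^{6(H-1)/5}$.

**Remark 2 (Unknown nuisance accuracy).** We always have $e_w,e_q\lesssim1$. So if $e'_\pi\le1$, tuning as though $\epsilon_w=\epsilon_q=1$ gives, by Theorem 1,
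$$
\mathbb E(\hat J-J)^2\lesssim\eta_n^2(\log n)^{(H-1)\frac{2\beta+2}{2\beta+1}}+(e'_\pi e_q)^2 .
$$
This needs no knowledge of the errors. If $\pi^b$ is known, one may take $\hat q=0$ and $\hat w_t=0$ for $t\ge2$.

**Remark 3 (Computation).** Each $W_{u,t}$ is the sum of the coefficients up to degree $L$ in a product of at most $H$ univariate polynomials. It can therefore be computed in time polynomial in $H$ and $L$.

### 4.2 Off-Policy Gradient Estimation

Let
$$
\hat d^v_t(s)=\hat d_t(s,\tau_t(s))+\dot\tau_t(s)\,\hat q^{(1)}_t(s,\tau_t(s)),\qquad \dot Y_t=\hat d^v_{t+1}(S_{t+1})-\hat d_t(S_t,A_t).
$$
With sums over nonnegative integer vectors $\ell=(l_1,\dots,l_t)$, put
$$
V_{0,t}=\sum_{|\ell|\le L}\prod_{k\le t}X^0_{k,l_k},\qquad
V_{u,t}=\sum_{|\ell|\le L}\dot X_{u,l_u}\prod_{k\le t,\,k\ne u}X^0_{k,l_k}\quad(1\le u\le t).
$$
The Sparse-Grid Policy Gradient (SGPG) estimator is
$$
\hat Z=\mathbb P_n\Big[\hat d^v_1(S_1)+\sum_tV_{0,t}\dot Y_t+\sum_{1\le u\le t\le H}V_{u,t}Y_t\Big],\qquad L=\Big\lfloor\frac{\log n}{2\beta+1}\Big\rfloor .
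$$
It uses neither the marginal ratios nor their gradients. Let $\eta'_n=n^{-(\beta-1)/(2\beta+1)}$. Define $\mathcal R^Z_n$ like $\mathcal R^J_n$, with target $Z$ and constraints $e'_\pi\le\epsilon_\pi$, $e'_q\le\epsilon_q$.

**Theorem 3.** *Suppose (A), (B) and $e'_\pi\le1$. Then*
$$
\mathbb E(\hat Z-Z)^2\lesssim(\eta'_n)^2+(e'_\pi e'_q)^2 .
$$
*For $\epsilon_\pi\in[0,1]$ and $\epsilon_q\in[\eta'_n,1]$, we have $\mathcal R^Z_n\asymp(\eta'_n)^2+(\epsilon_\pi\epsilon_q)^2$. The lower bound holds even if $w_t$ and $\partial_\theta w_t$ are known exactly.*

With $\beta=3$ and a known behavior policy, the choice $\hat q=\hat d=0$ therefore attains $n^{-4/7}$. No logarithm appears, because the dominant terms place nearly all of the level budget on the differentiated step.

**Remark 4 (KU's conjectures).** KU conjectured that $n^{-4/5}$ and $n^{-4/7}$ are minimax. Theorem 3 confirms the second rate for $\beta=3$. Theorem 2 confirms the first for $\beta=2$ under the product condition. However, KU's RL section assumes three derivatives. Under that assumption and with a known behavior policy, Remark 2 gives the faster value rate $n^{-6/7}(\log n)^{8(H-1)/7}$ with no nuisance estimates.

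KU's leading constants are polynomial in $H$, whereas ours are not. This is unavoidable once nuisance accuracy is dropped, in line with the finite-action lower bound of Jia et al. (2024).

**Proposition 4.** *There are $G_0,c>0$, depending only on $\beta$, with the following property. If $G\ge G_0$, $\epsilon_\pi=0$, $\epsilon_q=1$ and $n\ge2^{H-1}$, then*
$$
\mathcal R^Z_n\ge c\,(2^{H-1}/n)^{\frac{2\beta-2}{2\beta+1}},
$$
*even among instances with $w_t\le2$.*

## 5 Conclusion and Future Work

When the behavior policy is known, smoothness in the action is enough to remove the horizon from the exponent of $n$. At fixed horizon and in the range of Theorems 2 and 3, accurate density ratios and $q$-functions save only an explicit logarithmic factor for the value and a constant for the gradient. Our results are theoretical and assume that $\beta$ is known. Adaptation to $\beta$, the sharp joint dependence on $n$ and $H$, and empirical performance remain open.

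## Appendix A. Nuisance Estimation

Any method may be used to fit the nuisances on an independent sample, and our bounds then hold conditionally on that sample. We have $e_\pi\lesssim\max_t\|\hat\pi_t-\pi^b_t\|_\infty$. If $\hat\pi_t$ has a bounded action derivative, the analogous bound holds for $e'_\pi$ with the norm $\|\cdot\|_{1,\infty}$.

The smoothness in (B) can be enforced after fitting. By (A), $q_t(s,\cdot)$ and $d_t(s,\cdot)$ lie in a fixed $\|\cdot\|_{\beta,\infty}$ ball, and this ball is totally bounded in $\|\cdot\|_{1,\infty}$. At each state, replace the estimate by its nearest point in a finite $1/n$-net of the ball, in the norm in which its error is measured. An error $e$ then becomes at most $2e+1/n$.

## Appendix B. Omitted Proofs

### B.1 Notation and two lemmas

For a function $f(s,a)$, define the following functions of the state:
$$
\mathsf E_tf=f(\cdot,\tau_t(\cdot)),\qquad
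\mathsf K_{t,l}f=\int K_l(a,\tau_t(\cdot))f(\cdot,a)\,da,\qquad
\mathsf D^i_{t,l}f=\int \Delta^i_l(a,\tau_t(\cdot))f(\cdot,a)\,da .
$$
Let $\dot{\mathsf E}_tf=\dot\tau_t\,\mathsf E_tf^{(1)}$. Define $\dot{\mathsf K}_{t,l}$ and $\dot{\mathsf D}_{t,l}$ in the same way with the kernels $\dot\tau_t\,\partial K_l$ and $\dot\tau_t\,\partial\Delta^0_l$.

We write $\mu g=\int g\,d\mu$ and $\mathsf T_t=\mathsf E_tP_t$, so that $\mu_{t+1}=\mu_t\mathsf T_t$. Let $\hat\mu_tg=\mathbb E[\hat w_t(S_t)g(S_t)]$. Unmarked norms are supremum norms or the operator norms they induce. Thus $\hat\mu_1=\mu_1$ and $\|\hat\mu_t-\mu_t\|\le e_w$.

The ratio $w_t$ exists by induction on $t$. Indeed, if $\Pr(S_{t+1}\in B)=0$, then for almost every $S_t$ the function $P_t\mathbf 1_B(S_t,\cdot)$ vanishes almost everywhere. By continuity it vanishes at $\tau_t(S_t)$, so $\mu_{t+1}(B)=0$.

**Lemma 1.** *Let $x\in[0,1]$, $\kappa\in\{0,1\}$ and $\kappa<m\le\beta$.*

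1. *For fixed $i$, the functions $\partial^\kappa\Delta^i_l(\cdot,x)$, $l\ge i$, are orthogonal in $L^2[0,1]$, with squared norms $\lesssim2^{(1+2\kappa)l}$.*
2. *$|\int\partial^\kappa K_l(a,x)f(a)\,da|\lesssim\|f\|_{\kappa,\infty}$.*
3. *Both $|\int\partial^\kappa K_l(a,x)f(a)\,da-f^{(\kappa)}(x)|$ and $|\int\partial^\kappa\Delta^0_l(a,x)f(a)\,da|$ are $\lesssim2^{-(m-\kappa)l}\|f\|_{m,\infty}$.*

*Proof.* Let $\mathcal V_l$ be the space of piecewise polynomials of degree below $\beta$ at level $l$. The function $\partial^\kappa K_l(\cdot,x)$ lies in $\mathcal V_l$ and represents the functional $f\mapsto f^{(\kappa)}(x)$ there. Since $\mathcal V_{l-1}\subset\mathcal V_l$, its orthogonal projection onto $\mathcal V_{l-1}$ is $\partial^\kappa K_{l-1}(\cdot,x)$. This gives orthogonality.

The function $\partial^\kappa K_l(\cdot,x)$ is $O(2^{(1+\kappa)l})$ and is supported on a cell of length $2^{-l}$ containing $x$. This gives the norm bound, and part 2 for $\kappa=0$. For part 2 with $\kappa=1$, first subtract the constant $f(x)$ from $f$.

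For the first bound in part 3, subtract the Taylor polynomial of degree $m-1$ at $x$. The kernel treats that polynomial exactly, and the remainder on the cell is $O(2^{-ml}\|f\|_{m,\infty})$. The second bound follows by differencing when $l\ge1$, and from part 2 when $l=0$. ∎

The next lemma shows that orthogonality can still be used, although later states depend on earlier actions.

**Lemma 2.** *Suppose $e_\pi\le1$. For each $k=u,\dots,t$, let $(\Xi_{k,l})_l$ be either $(X^{i_k}_{k,l})_{l\ge i_k}$, in which case $\kappa_k=0$, or $(\dot X_{k,l})_{l\ge0}$, in which case $\kappa_k=1$. For any finite set $I$ of index vectors,*
$$
\mathbb E\Big(\sum_{\ell\in I}\prod_{k=u}^t\Xi_{k,l_k}\Big)^2\lesssim\sum_{\ell\in I}\prod_{k=u}^t2^{(1+2\kappa_k)l_k}.
$$

*Proof.* Write the sum as $\sum_lc_l\,\Xi_{t,l}$, where each $c_l$ is a function of the history $\mathcal H$ up to and including $S_t$. Since $\pi^b_t/\hat\pi_t^2\le2C$, Lemma 1(1) gives
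$$
\mathbb E\Big[\Big(\sum_lc_l\,\Xi_{t,l}\Big)^2\Bigm|\mathcal H\Big]\lesssim\sum_l2^{(1+2\kappa_t)l}c_l^2 .
$$
Each $c_l$ is a sum of the same form with one factor fewer. Take expectations and use induction. ∎

### B.2 Proof of Theorem 1

**Decomposition.** Let
$$
b_t=\bar r_t+P_t\hat v_{t+1}-\hat q_t=(q_t-\hat q_t)+P_t(\hat v_{t+1}-v_{t+1}).
\tag{2}
$$
This is the conditional mean of $Y_t$ given the history up to $(S_t,A_t)$. The first expression gives $\|b_t\|_{\beta,\infty}\lesssim1$, and the second gives $\|b_t\|\le2e_q$. Telescoping yields
$$
J=\mu_1\hat v_1+\sum_t\mu_t\mathsf E_tb_t,\qquad
\mu_t-\hat\mu_t=\sum_{u<t}(\hat\mu_u\mathsf T_u-\hat\mu_{u+1})\mathsf T_{u+1}\cdots\mathsf T_{t-1}.
$$
Therefore
$$
J=\mu_1\hat v_1+\sum_t\hat\mu_t\mathsf E_tb_t+\sum_{u<t}\Gamma_{u,t},\qquad
\Gamma_{u,t}=(\hat\mu_u\mathsf T_u-\hat\mu_{u+1})\mathsf T_{u+1}\cdots\mathsf T_{t-1}\mathsf E_tb_t .
$$

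**Bias part.** By Lemma 1(2) and (3),
$$
\mathbb E[\hat w_t(S_t)X^L_{t,L}Y_t]=\hat\mu_t\mathsf K_{t,L}(\rho_tb_t)=\hat\mu_t\mathsf E_tb_t+O(2^{-\beta L}+e_\pi e_q).
$$
It remains to compare $\mathbb E[W_{u,t}Y_t]$ with $\Gamma_{u,t}$. Fix $u<t$ and define
$$
\alpha^\rho_lg=\hat\mu_u\mathsf D^i_{u,l}(\rho_uP_ug)-\mathbf 1\{l=i\}\hat\mu_{u+1}g,\qquad
\mathsf B^\rho_{k,l}g=\mathsf D^0_{k,l}(\rho_kP_kg),\qquad
c^\rho_l=\mathsf D^j_{t,l}(\rho_tb_t).
$$
Conditioning backwards in time gives
$$
\mathbb E[W_{u,t}Y_t]=\sum_{\ell\in I_{u,t}}F^\rho(\ell),\qquad F^\rho(\ell)=\alpha^\rho_{l_u}\mathsf B^\rho_{u+1,l_{u+1}}\cdots\mathsf B^\rho_{t-1,l_{t-1}}c^\rho_{l_t}.
$$
A superscript $1$ will mean that every $\rho_k$ in these formulas is replaced by $1$.

*Truncation error.* We have $\|\hat\mu_u\mathsf T_u-\hat\mu_{u+1}\|\le2e_w$. By (A) and Lemma 1, it follows that $\|\alpha^1_i\|\lesssim e_w+2^{-\beta i}$. Also $\|c^1_j\|\lesssim e_q$. Using Lemma 1(3) with $m=\beta$ for the other factors,
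$$
\|\alpha^1_l\|\lesssim(1+2^{\beta i}e_w)2^{-\beta l},\qquad
\|\mathsf B^1_{k,l}\|\lesssim2^{-\beta l},\qquad
\|c^1_l\|\lesssim(1+2^{\beta j}e_q)2^{-\beta l}.
$$
The series over $l\ge i$, $l\ge0$ and $l\ge j$ converge absolutely to $\hat\mu_u\mathsf T_u-\hat\mu_{u+1}$, $\mathsf T_k$ and $\mathsf E_tb_t$, respectively. Hence $\Gamma_{u,t}$ is the sum of $F^1(\ell)$ without the restriction $|\ell|\le L$.

At most $(M+m)^{H-1}$ of these vectors have $|\ell|=L+m$, and
$$
\sum_{m\ge1}(M+m)^{H-1}2^{-\beta(L+m)}\lesssim M^{H-1}2^{-\beta L}.
$$
So $|\Gamma_{u,t}-\sum_{I_{u,t}}F^1|$ is bounded by the first term in the theorem.

*Behavior-policy error.* To bound $\sum_{I_{u,t}}(F^\rho-F^1)$, fix $\ell'=(l_u,\dots,l_{t-1})$ with $|\ell'|\le L-j$ and sum over $l_t$ first. The last factor becomes $\mathsf K_{t,L-|\ell'|}(\rho_tb_t)$. By Lemma 1(2), its norm is $O(e_q)$, and it changes by $O(e_\pi e_q)$ when $\rho_t$ is replaced by $1$.

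Every other factor has norm $O(1)$ and changes by $O(e_\pi)$. Replacing the factors one at a time therefore costs $O(e_\pi e_q)$ for each $\ell'$. There are at most $M^{H-1}$ such $\ell'$, which gives the second term in the theorem.

Now suppose $e'_\pi\le1$. Then $\|(\rho_k-1)P_kg\|_{1,\infty}\lesssim e'_\pi\|g\|$. Lemma 1(3) with $m=1$, and Lemma 1(2) at the starting level, give
$$
\|\alpha^\rho_l-\alpha^1_l\|\lesssim e'_\pi2^{-(l-i)},\qquad\|\mathsf B^\rho_{k,l}-\mathsf B^1_{k,l}\|\lesssim e'_\pi2^{-l}.
$$
The factors themselves obey these bounds without $e'_\pi$. The cost for $\ell'$ is now $O(e'_\pi e_q2^{-(|\ell'|-i)})$, and these costs sum to $O(e'_\pi e_q)$.

**Variance part.** Split $W_{u,t}$ into the part multiplied by $\hat w_u(S_u)$ and the part multiplied by $\hat w_{u+1}(S_{u+1})$. These multipliers and $Y_t$ are bounded. Applying Lemma 2 to each part,
$$
\mathbb E(W_{u,t}Y_t)^2\lesssim\sum_{\ell\in I_{u,t}}2^{|\ell|}\lesssim2^LM^{H-1}.
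$$
Likewise $\mathbb E(\hat w_t(S_t)X^L_{t,L}Y_t)^2\lesssim2^L$. Since $\hat J$ averages $n$ independent terms, the variance bound follows. ∎

### B.3 Proof of Theorem 2

**Upper bound.** The stated tuning gives $2^{\beta i}e_w\le1$, $2^{\beta j}e_q\le1$ and
$$
L-i-j\le\frac{\Lambda-1}{\beta}+\frac{(H-1)\log\Lambda}{2\beta+1}+2 .
$$
Thus $M\lesssim\Lambda$. By Theorem 1, the MSE is
$$
\lesssim2^{-2\beta L}\Lambda^{2(H-1)}+2^L\Lambda^{H-1}/n+(\epsilon_\pi\epsilon_q)^2.
$$
Substituting $2^L\asymp(n\Lambda^{H-1})^{1/(2\beta+1)}$ gives the claim.

**Hiding the state.** All our lower bounds use the design with state spaces $\mathbb N$, policy $\tau_{\theta,t}\equiv\theta$ at $\theta=1/2$, and estimates
$$
\hat\pi_t\equiv1,\qquad\hat w_t\equiv1,\qquad\hat q_t\equiv\tfrac12,\qquad\hat d_t\equiv0 .
$$

Call an instance with finite state spaces $\Omega_t$ *simple* if $R_t=0$ for $t<H$, $R_H\in\{0,1\}$, and $A=(A_1,\dots,A_H)$ is uniform on $[0,1]^H$ under the behavior policy. Write
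$$
\Pr(R_H=1\mid A)=\tfrac12+f(A).
$$
Its *null* is the same instance with $R_H$ replaced by a fair coin. The null has $J=1/2$, $Z=0$ and $e_q=e'_q=0$, with the same $e_w$ and $e'_\pi$.

A *lift* of a finite instance is specified by bijections
$$
\chi_t:\Omega_t\times\{1,\dots,4Hn^2\}\to\{1,\dots,4Hn^2|\Omega_t|\}.
$$
The observed state is $\chi_t(\omega_t,\lambda_t)$, where $\omega_t$ is the original state and $\lambda_t$ is a fresh uniform label. Actions, rewards and the next $\omega$ are generated from $\omega_t$ as before. All remaining integers are unreachable copies of one state. A lift has the same $J$ and $Z$, the same constants in (A), and the same nuisance errors as the original instance.

**Lemma 3.** *Suppose a simple instance has $n\int f^2\le1/16$. Let $\delta=|J-1/2|$, or $\delta=|Z|$ for the gradient. Then every estimator has MSE at least $\delta^2/16$ on some lift of the instance or of its null.*

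*Proof.* Draw the $\chi_t$ independently and uniformly. Let $\mathcal E$ be the event that, at each time, the $n$ trajectories have distinct labels. It is independent of the unlifted trajectories, and $\Pr(\mathcal E^c)\le1/8$.

Condition on the unlifted trajectories and on any labels in $\mathcal E$. The $n$ observed states at time $t$ then form a uniformly random tuple of distinct integers from the range of $\chi_t$, independently over $t$. So, given $\mathcal E$, the observed states are independent of the actions and rewards, and have the same law under both hypotheses.

The $\chi^2$ divergence of the law of $(A,R_H)$ from its null law is $4\int f^2$, and this bounds the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance between the two mixture laws of the data is at most
$$
\tfrac18+\Big(2n\int f^2\Big)^{1/2}\le\tfrac12 .
$$
Under one of the two mixtures, the estimator therefore errs by at least $\delta/2$ with probability at least $1/4$. ∎

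**Bumps.** Fix a smooth even function $\psi$ supported in $[-1/2,1/2]$, with $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ on $[-1/16,1/16]$. Let $\varphi(x)=x\psi(x)$, and set
$$
\psi_l(a)=\psi(2^l(a-\tfrac12)),\qquad\varphi_l(a)=\varphi(2^l(a-\tfrac12)),\qquad
\gamma=\frac1{10\max\{\|\psi\|_{\beta,\infty},\|\varphi\|_{\beta,\infty}\}}\le\frac1{10}.
$$
A derivative of $\psi_l$ can be nonzero at $a$ only if $1/16<2^l|a-1/2|<1/2$. This holds for at most three values of $l$. Hence
$$
\gamma\sum_{l\ge0}2^{-\beta l}|\psi_l^{(k)}(a)|\le1\qquad(1\le k\le\beta).
\tag{3}
$$

We now give three constructions. The largest of the resulting bounds is of order (1).

**Construction 1: the term $\eta_n^2$.** Use one state per time, uniform behavior, and
$$
\bar r_H=\tfrac12+\gamma2^{-\beta L}\psi_L,\qquad L=\Big\lceil\frac{\log n}{2\beta+1}\Big\rceil.
$$
Then (A) holds, $e'_\pi=e_w=0$ and $e_q\le\eta_n\le\epsilon_q$. Also $\int f^2\le\gamma^22^{-(2\beta+1)L}\le\gamma^2/n$ and $\delta=\gamma2^{-\beta L}\gtrsim\eta_n$. Lemma 3 gives the first term of (1) whenever $H=1$ or $\Lambda\le2\beta+1$.

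**Construction 2: the logarithmic factor.** Suppose $H\ge2$ and $\Lambda>2\beta+1$. Put
$$
i_1=\Big\lceil\frac{\log(1/\epsilon_w)}\beta\Big\rceil,\qquad i_H=\Big\lceil\frac{\log(1/\epsilon_q)}\beta\Big\rceil,\qquad i_t=0\quad(1<t<H).
$$
For an integer $m\ge0$, let $L=i_1+i_H+m$ and $N=\binom{m+H-1}{H-1}$. Choose the least $m$ for which $2^{(2\beta+1)L}\ge nN$.

Since $N\ge1$, we have $m\ge(\Lambda-1)/\beta-2>0$. As $m$ is a positive integer, this gives $m\gtrsim\Lambda$. Together with the minimality of $m$,
$$
N\gtrsim\Lambda^{H-1},\qquad nN\le2^{(2\beta+1)L}\le2^{2\beta+1}nN .
\tag{4}
$$

The behavior policy is uniform. The state is a counter and a sign, $(z,\sigma)$, starting at $(0,+1)$. At time $t<H$, given the action $a$:

1. Draw $x_t\in\{0,\dots,m\}$ with probability $\zeta2^{-\beta x_t}$, where $\zeta\in[1/2,1]$ is the normalizing constant.
2. Draw $\xi_t\in\{\pm1\}$ with mean $\gamma2^{-\beta i_t}\psi_{i_t+x_t}(a)$.
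3. Move to $(z+x_t,\sigma\xi_t)$.

At time $H$, let $x_H=m-z$. The reward is Bernoulli. Its mean is $1/2$ if $x_H<0$, and otherwise
$$
\tfrac12+\sigma\gamma2^{-\beta(i_H+x_H)}\psi_{i_H+x_H}(a).
$$

*The instance is in the class.* For $1\le k\le\beta$, sum the absolute $k$th action derivatives of the transition probabilities over next states. The result is at most the left side of (3). Also $\|\bar r_H\|_{\beta,\infty}\le1$. So (A) holds with $G=1$, and $e'_\pi=0$.

Every final mean reward is within $\gamma2^{-\beta i_H}\le\epsilon_q$ of $1/2$, so $e_q\le\epsilon_q$.

The counter has the same law under both policies. Given the counter, the sign at time $t\ge2$ has mean $0$ under the behavior policy, because $\int\psi_l=0$. Under $\tau$ it has mean $\gamma^{t-1}2^{-\beta i_1}$, because $\psi_l(1/2)=1$. Therefore
$$
w_t(z,\sigma)=1+\sigma\gamma^{t-1}2^{-\beta i_1}.
$$
This gives $e_w\le\epsilon_w$ and $w_t\le2$.

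*Separation.* Average over the $x_t$ and $\xi_t$, and write $l_t=i_t+x_t$. Then
$$
f(a)=\gamma^H\zeta^{H-1}2^{-\beta L}\sum_{x}\prod_{t=1}^H\psi_{l_t}(a_t),
$$
where $x$ runs over the $N$ nonnegative integer vectors with $x_1+\dots+x_H=m$. By (4),
$$
\delta=f(\tfrac12,\dots,\tfrac12)\asymp2^{-\beta L}N\asymp\eta_nN^{\frac{\beta+1}{2\beta+1}}\gtrsim\eta_n\Lambda^{(H-1)\frac{\beta+1}{2\beta+1}} .
$$

*Indistinguishability.* We have $|\int\psi_l\psi_{l'}|\le2^{-\max(l,l')}=2^{-(l+l')/2}\,2^{-|l-l'|/2}$ and $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$. Hence
$$
\int f^2\le\gamma^{2H}2^{-(2\beta+1)L}\sum_{x,x'}\prod_t2^{-|x_t-x'_t|/2}\le(6\gamma^2)^H2^{-(2\beta+1)L}N\le\frac1{16n}.
$$
Lemma 3 now gives the first term of (1).

**Construction 3: the term $(\epsilon_\pi\epsilon_q)^2$.** Use one state at each time before $H$, and an independent fair sign $\sigma$ as the state at time $H$. The behavior policy is uniform before time $H$. With $h=\psi_0$, set
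$$
\pi^b_H(a\mid\sigma)=1+\sigma\gamma\epsilon_\pi h(a),\qquad
\bar r_H(\sigma,a)=\tfrac12+\gamma\epsilon_q\big(\sigma-\gamma\epsilon_\pi h(a)\big).
$$
Then (A) holds, $e'_\pi\le\epsilon_\pi$, $e_w=0$ and $e_q\le2\gamma\epsilon_q$.

The average of $\pi^b_H$ over $\sigma$ is $1$, and the average of $\pi^b_H\bar r_H$ is $1/2$. So the instance is simple with $f=0$, while $\delta=\gamma^2\epsilon_\pi\epsilon_q$. Lemma 3 completes the proof. ∎

### B.4 Proof of Theorem 3

**Decomposition.** Telescoping gives
$$
J(\theta')-J(\theta)=\sum_t\mu_t^{\theta'}\big[q_t(\cdot,\tau_{\theta',t})-q_t(\cdot,\tau_{\theta,t})\big],
$$
and (A) gives $\|\mu^{\theta'}_t-\mu_t\|\lesssim|\theta'-\theta|$. Dominated convergence then yields the formula of Silver et al. (2014),
$$
Z=\sum_u\mu_u\dot{\mathsf E}_uq_u.
$$
The same argument, started from a state-action pair, gives $d_t=P_td^v_{t+1}$, where $d^v_t=\mathsf E_td_t+\dot{\mathsf E}_tq_t$.

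Let $\dot b_t=P_t\hat d^v_{t+1}-\hat d_t$, the conditional mean of $\dot Y_t$. By (A), (B), (2) and the recursion for $d_t$,
$$
\|b_t\|_{\beta,\infty}+\|\dot b_t\|_{\beta,\infty}\lesssim1,\qquad\|b_t\|_{1,\infty}+\|\dot b_t\|_\infty\lesssim e'_q .
\tag{5}
$$
Summing the identity $\mu_t\mathsf E_t\dot b_t=\mu_{t+1}\hat d^v_{t+1}-\mu_t\hat d^v_t+\mu_t\dot{\mathsf E}_t\hat q_t$ over $t$ gives
$$
\sum_t\mu_t\dot{\mathsf E}_t\hat q_t=\mu_1\hat d^v_1+\sum_t\mu_t\mathsf E_t\dot b_t.
$$
Iterating (2) gives $q_u-\hat q_u=\sum_{t\ge u}P_u\mathsf E_{u+1}\cdots P_{t-1}\mathsf E_tb_t$, where the term $t=u$ is $b_u$. Combining the two,
$$
Z=\mu_1\hat d^v_1+\sum_{t=1}^H\sum_{u=0}^t\Psi_{u,t},\qquad\Psi_{u,t}=\mu_1\mathsf F_1P_1\mathsf F_2\cdots P_{t-1}\mathsf F_t\,b_{u,t}.
$$
Here $\mathsf F_k=\dot{\mathsf E}_k$ if $k=u$, and $\mathsf F_k=\mathsf E_k$ otherwise. Also $b_{0,t}=\dot b_t$, and $b_{u,t}=b_t$ for $u\ge1$.

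Fix $(u,t)$. Let $\Phi^\rho(\ell)$ be obtained from $\Psi_{u,t}$ by replacing each $\mathsf E_k$ with $\mathsf D^0_{k,l_k}(\rho_k\,\cdot)$, and $\dot{\mathsf E}_u$ with $\dot{\mathsf D}_{u,l_u}(\rho_u\,\cdot)$. By backward conditioning, the $(u,t)$ term of $\hat Z$ has mean $\sum_{|\ell|\le L}\Phi^\rho(\ell)$.

Distinguish coordinate $u$ of $\ell$ if $u\ge1$, and coordinate $t$ if $u=0$. Write $l$ for that coordinate and $\ell'$ for the others.

**Bias part.** By Lemma 1(3) and (5), $|\Phi^1(\ell)|\lesssim2^{-(\beta-1)l-\beta|\ell'|}$, and the sum of $\Phi^1(\ell)$ over all $\ell$ is $\Psi_{u,t}$. So the truncation error is
$$
\lesssim\sum_{\ell'}2^{-\beta|\ell'|}\,2^{-(\beta-1)(L-|\ell'|)}=2^{-(\beta-1)L}\sum_{\ell'}2^{-|\ell'|}\lesssim2^{-(\beta-1)L}.
$$

To compare $\Phi^\rho$ with $\Phi^1$, fix $\ell'$ and sum over $l\le L-|\ell'|$ first. The distinguished operator becomes $\dot{\mathsf K}_{u,L-|\ell'|}$ if $u\ge1$, and $\mathsf K_{t,L-|\ell'|}$ if $u=0$. By Lemma 1(2), these map $\|\cdot\|_{1,\infty}$ and $\|\cdot\|_\infty$, respectively, boundedly into the supremum norm.

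By Lemma 1(3) with $m=1$, each other operator $\mathsf D^0_{k,l_k}$ maps $\|\cdot\|_{1,\infty}$ into the supremum norm with norm $O(2^{-l_k})$. Each $P_k$ maps the supremum norm boundedly into $\|\cdot\|_{1,\infty}$. Multiplication by $\rho_k-1$ has norm $O(e'_\pi)$ for either norm.

Replace the $\rho_k$ by $1$ one at a time and use (5). The cost for $\ell'$ is $O(e'_\pi e'_q2^{-|\ell'|})$. Summing over $\ell'$,
$$
|\mathbb E\hat Z-Z|\lesssim2^{-(\beta-1)L}+e'_\pi e'_q .
$$

**Variance part.** The residuals $Y_t$ and $\dot Y_t$ are bounded. Lemma 2 gives
$$
\mathbb EV_{u,t}^2\lesssim\sum_{l+|\ell'|\le L}2^{3l+|\ell'|}\lesssim2^{3L}\sum_{\ell'}2^{-2|\ell'|}\lesssim2^{3L}.
$$
For the stated $L$, both $2^{-2(\beta-1)L}$ and $2^{3L}/n$ are of order $(\eta'_n)^2$. This proves the upper bound.

**Lower bound.** In Construction 1, replace $\psi_L$ by $\varphi_L$. We still have $n\int f^2\le\gamma^2$, and now
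$$
Z=\gamma2^{-(\beta-1)L}\gtrsim\eta'_n,\qquad e'_q\le2^{-(\beta-1)L}\le\eta'_n\le\epsilon_q.
$$

In Construction 3, take $h=\varphi_0$, which has integral zero and satisfies $h^{(1)}(1/2)=1$. Then $f=0$, $e'_\pi\le\epsilon_\pi$, $e'_q\le3\gamma\epsilon_q$ and $|Z|=\gamma^2\epsilon_\pi\epsilon_q$.

Lemma 3 gives the two terms of the lower bound. In both constructions, and in their nulls and lifts, $w_t\equiv1$ for every $\theta$. So knowing $w_t$ and $\partial_\theta w_t$ does not help. ∎

### B.5 Proof of Proposition 4

Take $G_0=\|\psi_1\|_{\beta,\infty}$ and uniform behavior. The state is a sign $\sigma$, starting at $+1$. At each time $t<H$ it is multiplied by a fresh sign with mean $\psi_1(A_t)$. The final reward is Bernoulli with mean
$$
\tfrac12+\sigma\gamma2^{-\beta L}\varphi_L(A_H),\qquad L=\Big\lceil\frac{\log(n/2^{H-1})}{2\beta+1}\Big\rceil .
$$
Then (A) holds, $e'_\pi=0$ and $e'_q\le1$. The sign is fair under the behavior policy for $t\ge2$, so $w_t\le2$.

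Here $f(a)=\gamma2^{-\beta L}\varphi_L(a_H)\prod_{t<H}\psi_1(a_t)$, and $\int\psi_1^2\le1/2$. Hence
$$
\int f^2\le\gamma^22^{-(2\beta+1)L-(H-1)}\le\gamma^2/n,\qquad Z=\gamma2^{-(\beta-1)L}.
$$
Lemma 3 gives the claim with $c=\gamma^22^{-2(\beta-1)}/16$. ∎
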